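# Optimal Observation Mode Scheduling with Hidden Costs: Price-Independent Bounds under Temporal Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of sensing and acting often depends on a state that the controller cannot see. We study finite non-deterministic systems with observation modes in which each transition consumes up to $W$ units of each of $d$ resources. Consumption need not be observable, and the resources have arbitrary positive real prices. The goal is to guarantee an LTL formula at minimum worst-case total cost, with or without a deadline. We solve both problems exactly, with a doubly exponential bound on the number of operations that does not depend on the prices. The earlier solution covers co-safe formulas and costs determined by the mode, with a triply exponential bound. Let $N$ be the number of states in the product of the system with a Büchi automaton for the negated formula. For co-safe formulas and fixed $d$, we prove that the worst-case duration and memory required by optimal strategies are

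$$2^{\Theta\left(N^{d(d+1)/2}\,(N+\log W)\right)}.$$

For general LTL and fixed $d$, our memory bounds match up to a factor of $\log N$ in the exponent.

## I. Introduction

A robot that operates under uncertainty spends energy, time and bandwidth on its sensors and actuators. The amounts depend on circumstances that it may be unable to observe. Motion costs more on loose ground, and an active sensor reveals more when an adversary is nearby. The robot is then uncertain both about its state and about how much it has already paid.

Control under partial observation is usually reduced to a game on beliefs, that is, on sets of possible states [6]. Observation costs have been considered for infinite-time objectives [7] and for probabilistic systems [4]. Forming beliefs over a deterministic automaton for a temporal formula gives a triply exponential bound. De Giacomo and Vardi [9] save one exponential for finite traces by using a non-deterministic automaton for the negated formula; see [3] for recent algorithms. Almagor, Kupferman and Velner [2] obtain a similar saving for expected sensing costs.

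When costs are hidden, the standard approach records the largest accumulated cost for each possible state. It appears in minimax control (see [8] and its references), and variants are used for energy games [10], [17], weighted automata [1] and bounded synthesis [12]. With $N$ states, non-negative integer costs and an integer budget $K$, it gives $(K+2)^N$ beliefs within the budget. This bound grows with the magnitude and precision of the costs, even when only two different positive costs occur.

In this work we ask how complex an optimal strategy can be when the numerical costs are unrestricted. Each transition consumes a vector in $\{0,\dots,W\}^d$, and the $d$ resources have positive real prices. Every non-negative cost function on transitions has this form: take $W=1$ and one resource for each distinct positive cost. We consider two problems. The first is to guarantee a formula of Linear Temporal Logic (LTL) while minimizing the worst-case cost paid until satisfaction is certain. The second adds a deadline.

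The closest work is that of Tesařová, Svoreňová, Barnat and Černá [21]. They introduced these problems and solved them for syntactically co-safe formulas (scLTL) and real costs that depend only on the observation mode. Their bound is independent of the costs and triply exponential in the formula. Our contribution has two parts. Write $D=d(d+1)/2$, and let $N\le |S|\cdot2^{\mathcal O(|\varphi|)}$ be the size of the product of the state set $S$ with an automaton for $\neg\varphi$.

- **Upper bounds.** We solve both problems for hidden costs and all of LTL, with a price-independent bound that is doubly exponential in the input size. For fixed $d$, the exponent is $\mathcal O(N^D(N+\log W))$ for co-safe formulas and for deadlines (Theorem 1). In general it is $\mathcal O(N^D(N\log 2N+\log W))$ (Theorem 2).
- **Lower bound.** For fixed $d$, optimal strategies can require duration and memory $2^{\Omega(N^D(N+\log W))}$, already for reachability without observations (Theorem 3).

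For example, reachability with one, two or three distinct positive costs has worst-case strategy complexity $2^{\Theta(N^2)}$, $2^{\Theta(N^4)}$ or $2^{\Theta(N^7)}$, respectively. For $d=1$, the upper bounds follow from the standard approach above. To our knowledge, the price-independent bounds for $d\ge2$ and the matching lower bounds are new. We also record that known techniques give $2^{\mathcal O(N)}$ in the exact setting of [21] (Remark 2).

Our upper bound separates small from large quantities, in the spirit of Rackoff [19] and of Frank and Tardos [13]. The weight reduction of [13] does not apply directly, because it needs a bound on consumption in advance. The lower bound adapts Stockmeyer's nested yardsticks [20] and Lipton's complementary counters [16].

Sec. II gives the definitions and Sec. III states the problems. Sec. IV treats co-safe formulas and deadlines, and Sec. V treats general LTL. Sec. VI proves the lower bound, and Sec. VII lists open questions.

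## II. Preliminaries

### A. Notation

We let $\mathbb N=\{0,1,\dots\}$. Vectors are ordered componentwise, $\|p\|$ is the maximum norm, and $w\cdot p$ is the scalar product. Logarithms have base 2.

### B. System with observation modes

**Definition 1 (NTS with observation modes and hidden costs).** A non-deterministic transition system (NTS) consists of finite non-empty sets $S$ of states and $A$ of actions, a transition function $T\colon S\times A\to2^S\setminus\{\emptyset\}$, an initial state $s_{\rm init}$ and a labeling $L\colon S\to2^{AP}$. It is equipped with:

- a finite non-empty set $M$ of modes, where each $m\in M$ has an observation function $\gamma_m$ on $S$;
- a consumption function $r\colon S\times(A\times M)\times S\to\{0,\dots,W\}^d$, where $d,W\ge1$;
- a vector $w$ of real prices, numbered so that $w_1\ge\dots\ge w_d>0$.

An element of $A\times M$ is called a *decision*.

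**Definition 2 (Strategy).** A strategy $C$ maps finite sequences of observations to decisions. A run under $C$ is an infinite sequence $s_0s_1\dots$ with $s_0=s_{\rm init}$ and, for all $i\geq0$,

$$\alpha_i=(a_i,m_i)=C(o_1\dots o_i),\qquad s_{i+1}\in T(s_i,a_i),\qquad o_{i+1}=\gamma_{m_i}(s_{i+1}).$$

Step $i$ of the run costs $w\cdot r(s_i,\alpha_i,s_{i+1})$. The strategy has memory $\mu$ if a deterministic $\mu$-state machine that reads the observations implements it.

The costs in [21] are the special case in which a step in mode $m$ costs a fixed amount $g_m\ge0$. We omit the cost and observation of the initial configuration, since they are the same for all strategies.

### C. Specification

We use LTL over $AP$ with its usual semantics on infinite words. A finite word is a *good prefix* for $\varphi$ if all its infinite extensions satisfy $\varphi$. The formula is *co-safe* if every word that satisfies it has a good prefix. All scLTL formulas are co-safe [14].

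For every LTL formula $\varphi$, one can construct in exponential time a non-deterministic Büchi automaton $\mathcal A=(Q,2^{AP},\delta,Q_0,F)$ with $2^{\mathcal O(|\varphi|)}$ states that accepts exactly the words violating $\varphi$ [22]. Any Büchi automaton for this language can be used below.

We delete all states from which no word is accepted. As in [14], a finite word then has a run from $Q_0$ if and only if it is not a good prefix. We assume $Q_0\neq\emptyset$, since otherwise $\varphi$ is valid and there is nothing to solve. Throughout,

$$N=|S|\,|Q|,\qquad D=d(d+1)/2.$$

## III. Problem Formulation

A strategy *satisfies* $\varphi$ if $L(s_0)L(s_1)\dots$ satisfies $\varphi$ on each of its runs. Step $i$ of a run is *charged* if $L(s_0)\dots L(s_i)$ is not a good prefix. The *cost* and *duration* of a strategy are

$$V(C)=\sup_{\text{runs under }C}\ \sum_{i\text{ charged}}w\cdot r(s_i,\alpha_i,s_{i+1}),\qquad \tau(C)=\sup_{\text{runs under }C}\big|\{i: i\text{ charged}\}\big|.$$

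For co-safe formulas, $V$ is the objective of [21]. On a run without a good prefix, such as a run of a surveillance task, all steps are charged.

**Problem 1 (Optimal control).** Given a system and an LTL formula $\varphi$, find a strategy that minimizes $V$ among the strategies that satisfy $\varphi$ at finite cost, or report that there is none.

**Problem 2 (Bounded optimal control).** Given also $k\in\mathbb N$, find a strategy that minimizes $V$ among the strategies with $\tau(C)\le k$, or report that there is none.

A strategy of finite duration satisfies $\varphi$ at finite cost. We call a strategy *feasible* if it meets the constraints of the problem at hand. That the minima are attained is part of what we prove.

Our algorithms access the prices only through additions and comparisons, each counted as one operation. For rational prices, bit complexity adds only polynomial overhead.

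**Example 1.** Let $d=w_1=1$, with two actions $a,b$ and one mode. The first step is free and leads to one of $x_1,x_2$, observed as red, or $y_1,y_2$, observed as blue. The second step leads from $x_i$ and $y_i$ to $z_i$. It costs 1 from $x_1$ and $y_2$, and 0 otherwise. The states $z_1,z_2$ look alike, and both actions lead from them to the goal. Action $a$ costs 1 in $z_1$ and 0 in $z_2$, and action $b$ has the opposite costs.

The optimal cost of reaching the goal is 1: finish with $b$ after red and with $a$ after blue. A strategy whose last action depends only on the belief $\{z_1,z_2\}$ has cost 2. Thus the beliefs used in [21] do not suffice for hidden costs.

## IV. Optimal Co-Safe and Bounded Control

We first express both objectives in a product graph. For a given budget, we then find a level at which consumption can be capped. The cap is bounded independently of the prices, and it causes no error until consumption is much larger than the cap. Finally, we solve a game on capped beliefs. Its winning strategy finishes before an error can occur.

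### A. Constructing the product

Let $\Sigma$ be the set of pairs $(\alpha,o)$ with $\alpha=(a,m)\in A\times M$ and $o\in\gamma_m(S)$.

**Definition 3 (Product).** The product has vertices $S\times Q$ and initial vertices $I=\{s_{\rm init}\}\times Q_0$. For $\alpha=(a,m)$, it has an edge $e$ from $(s,q)$ to $(s',q')$ with label $(\alpha,o)$ whenever

$$s'\in T(s,a),\qquad o=\gamma_m(s'),\qquad q'\in\delta(q,L(s)).$$

This edge consumes $r(e)=r(s,\alpha,s')$.

Paths always start in $I$. For a finite path $\pi$, let $|\pi|$ be its number of edges and $r(\pi)$ its total consumption. A *$C$-word* is a finite or infinite word $(\alpha_0,o_1)(\alpha_1,o_2)\dots$ over $\Sigma$ with $\alpha_i=C(o_1\dots o_i)$. A *$C$-path* is a path labeled by a $C$-word.

**Lemma 1.** For every strategy $C$:

1. $V(C)=\sup_\pi w\cdot r(\pi)$ and $\tau(C)=\sup_\pi|\pi|$, where $\pi$ ranges over the finite $C$-paths.
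2. $C$ satisfies $\varphi$ if and only if no infinite $C$-path visits $S\times F$ infinitely often.
3. If $\varphi$ is co-safe, then $C$ satisfies $\varphi$ if and only if $\tau(C)<\infty$.

*Proof.* A run prefix $s_0\dots s_{i+1}$ lifts to a $C$-path exactly when $\mathcal A$ has a run on $L(s_0)\dots L(s_i)$. This holds exactly when steps $0,\dots,i$ are charged. Conversely, every finite $C$-path projects to a run prefix. This proves (1).

An infinite $C$-path is a run under $C$ together with a run of $\mathcal A$ on its labels, which proves (2).

For (3), finite duration implies satisfaction. If $\tau(C)=\infty$, König's lemma gives a run without a good prefix. That run violates the co-safe formula. ∎

**Remark 1.** Actions that are disabled in some states can be excluded from charged steps. Direct the corresponding product edges to one extra accepting vertex that loops on every letter.

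### B. Constructing the cap

Fix a real budget $K\ge0$. A vector $p\in\mathbb N^d$ is a *cover* if $w\cdot p>K$. A cover is *minimal* if no other cover lies below it.

**Definition 4 (Gap).** A gap for $K$ is a pair of positive integers $(X,Y)$ with $Y\ge2X$ such that no minimal cover $p$ has $X<\|p\|\le Y$.

**Example 2.** For $w=(1,10^{-9})$ and $K=1+3\cdot10^{-9}$, the minimal covers are $(2,0)$, $(1,4)$ and $(0,10^9+4)$. Hence $(4,10^9)$ is a gap.

For an integer parameter $R\ge1$, define

$$Z_0=2d,\qquad X_t=Z_t^{3d^2},\qquad Z_{t+1}=R\,X_t^{2dN},\qquad H=Z_{D+1}.\tag{1}$$

These numbers depend on neither $w$ nor $K$. With $\lambda=6d^3N$, we have $\log Z_{t+1}=\lambda\log Z_t+\log R$. Therefore

$$\log H\le\lambda^{D+1}\log(2d)+2\lambda^D\log R.\tag{2}$$

**Lemma 2 (Existence of a gap).** For all prices and every $K\ge0$, there is $t\in\{0,\dots,D\}$ such that $(X_t,Z_{t+1})$ is a gap for $K$.

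*Proof.* For $1\le j\le d$, put

$$v_j(p)=(1,-p_1,\dots,-p_{j-1})\in\mathbb Z^j,\qquad f_j=\frac1{w_j}(K,w_1,\dots,w_{j-1})\in\mathbb R^j.$$

Then $f_j\cdot v_j(p)$ is the budget left after the first $j-1$ resources, measured in units of $w_j$. Every minimal cover $p$ with $p_j\ge1$ satisfies

$$0\le p_j-1\le f_j\cdot v_j(p)\le d\,\|p\|.\tag{3}$$

The middle inequality follows from minimality, which gives $w\cdot p-w_j\le K$. The last follows from $K<w\cdot p$ and from $w_i\le w_j$ for $i\ge j$.

Consider the subspaces

$$\Lambda_j(Z)=\operatorname{span}\{v_j(p): p\text{ is a minimal cover},\ p_j\ge1,\ \|p\|\le Z\}\subseteq\mathbb R^j.$$

They are non-decreasing in $Z$, and their dimensions sum to at most $1+\dots+d=D$. The sequence $Z_0<\dots<Z_{D+1}$ has $D+1$ steps. Hence some $t\le D$ satisfies $\Lambda_j(Z_t)=\Lambda_j(Z_{t+1})$ for all $j$. Write $Z=Z_t$.

Let $p$ be a minimal cover with $\|p\|\le Z_{t+1}$. Put $P_0=1$ and $P_j=\max(1,p_1,\dots,p_j)$. We claim that

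$$P_j\le Z^{2j+1}P_{j-1}\qquad(1\le j\le d).\tag{4}$$

This is clear if $p_j=0$. Otherwise $v_j(p)\in\Lambda_j(Z)$, so

$$v_j(p)=\sum_{i=1}^{\rho}\beta_i\,v_j(p^{(i)}).$$

Here $\rho\le j$, the vectors $v_j(p^{(i)})$ are linearly independent, and each $p^{(i)}$ is a minimal cover of norm at most $Z$ with positive $j$-th coordinate.

Choose a non-singular $\rho\times\rho$ submatrix of the matrix formed by these vectors. Its determinant is a non-zero integer. Since $\|v_j(p)\|=P_{j-1}$, Cramer's rule gives $|\beta_i|\le j!\,Z^{j-1}P_{j-1}$. Applying (3) to $p$ and to each $p^{(i)}$ yields

$$p_j\le1+\sum_{i=1}^\rho|\beta_i|\,dZ\le 2d\cdot j\cdot j!\cdot Z^jP_{j-1}\le Z^{2j+1}P_{j-1}.$$

The last step uses $2d\le Z$ and $j\cdot j!\le j^j\le Z^j$. This proves (4).

Multiplying the inequalities (4) gives $\|p\|\le Z^{d^2+2d}\le X_t$. Finally, $Z_{t+1}\ge X_t^2\ge2X_t$. ∎

### C. Constructing the belief product

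Fix a gap $(X,Y)=(X_t,Z_{t+1})$ given by Lemma 2. Let $\widehat p$ be the vector with coordinates $\min(p_j,X)$, and put

$$U=\{p\in\mathbb N^d: w\cdot\widehat p>K\}.$$

**Lemma 3.** For all $p,p',q\in\mathbb N^d$:

1. Every member of $U$ is a cover, and every cover of norm at most $Y$ belongs to $U$.
2. $p+q\in U$ if and only if $\widehat p+q\in U$.
3. If $\|p\|,\|p'\|\le X$ and $w\cdot p\le w\cdot p'$, then $p+q\in U$ implies $p'+q\in U$.

*Proof.* The first assertion of (1) follows from $p\ge\widehat p$. A cover $p$ of norm at most $Y$ lies above a minimal cover, whose norm is at most $X$ by the gap property. Then $\widehat p$ also lies above that minimal cover, so $p\in U$.

For (2), the two vectors have the same cap.

For (3), let $p+q\in U$. By (2) and (1), $p+\widehat q$ is a cover. Hence so is $p'+\widehat q$. Its norm is at most $2X\le Y$, so it belongs to $U$ by (1). Now (2) gives $p'+q\in U$. ∎

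Part (3) lets us keep a single capped vector at each vertex. Keeping a set of vectors could cost a further exponential.

**Definition 5 (Capped belief product).** A *belief* is a partial function $b$ from $S\times Q$ to $\{0,\dots,X\}^d$. It is *safe* if none of its values lies in $U$. The initial belief $b_{\rm init}$ has domain $I$ and value $0$.

For $\sigma\in\Sigma$, the successor $b\sigma$ is defined at $v'$ if some $\sigma$-labeled edge $e$ leads to $v'$ from a vertex $v\in\operatorname{dom}b$. Its value there is a vector of largest price among the corresponding vectors $\widehat{b(v)+r(e)}$. Ties are broken lexicographically.

We write $b_u$ for the belief reached from $b_{\rm init}$ by a word $u\in\Sigma^*$. Since $X\geq2$, the number of beliefs is

$$\big((X+1)^d+1\big)^N\le X^{2dN}=Y/R.\tag{5}$$

**Lemma 4.** The belief $b_u$ is empty if and only if no path has label $u$. It is safe if and only if no path $\pi$ with label $u$ has $r(\pi)\in U$.

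*Proof.* By construction, $\operatorname{dom}b_u$ is the set of endpoints of the paths with label $u$. We show by induction on $u$ that, for every $v\in\operatorname{dom}b_u$ and every $q\in\mathbb N^d$,

$$b_u(v)+q\in U\iff r(\pi)+q\in U\text{ for some path }\pi\text{ to }v\text{ with label }u.$$

This holds for the empty word. By Lemma 3(2) and (3), we have $b_{u\sigma}(v')+q\in U$ exactly when $b_u(v)+r(e)+q\in U$ for some $\sigma$-labeled edge $e$ from a vertex $v\in\operatorname{dom}b_u$ to $v'$. The induction hypothesis, applied with $r(e)+q$, completes the step. Taking $q=0$ proves the lemma. ∎

### D. Constructing a strategy for the belief product

For the rest of this section, take $R=W$ in (1).

**Algorithm 1 (A fastest strategy within budget $K$).**

1. List the minimal covers of norm at most $H$, and choose $t\le D$ such that $(X,Y)=(X_t,Z_{t+1})$ is a gap.
2. Construct the capped belief product.
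3. Let $G_0$ contain only the empty belief. Until the sequence stabilizes, obtain $G_{i+1}$ from $G_i$ by adding every safe belief $b$ that has a decision $\alpha$ with $b(\alpha,o)\in G_i$ for all $o$ such that $(\alpha,o)\in\Sigma$. Store such a decision when $b$ is first added.
4. Let $\kappa$ be the least $i$ with $b_{\rm init}\in G_i$. If there is none, fail. Otherwise return $\kappa$ and the strategy $C_K$ that tracks the belief and plays the stored decision. On the empty belief, $C_K$ plays an arbitrary fixed decision.

**Proposition 1 (Correctness).** If Algorithm 1 succeeds, then $V(C_K)\le K$ and $\tau(C_K)\le\kappa-1\le H$. The strategy has memory at most $H$, and every $C_K$-path $\pi$ has $\|r(\pi)\|\le H$.

*Proof.* Along every $C_K$-word, all beliefs are safe, and the empty belief is reached within $\kappa$ letters. By Lemma 4, every $C_K$-path has $|\pi|<\kappa$ and $r(\pi)\notin U$.

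By (5), $\kappa\le Y/W$. Hence $\|r(\pi)\|\le Y\le H$. Lemma 3(1) now shows that $r(\pi)$ is not a cover, so its uncapped cost is at most $K$. Lemma 1 gives the bounds on cost and duration, and (5) bounds the memory. ∎

**Proposition 2 (Optimality).** If some strategy $C$ has $V(C)\le K$ and $\tau(C)\le k<\infty$, then Algorithm 1 succeeds with $\kappa\le k+1$.

*Proof.* We show by downward induction on $i\le k+1$ that $b_u\in G_{k+1-i}$ for every $C$-word $u$ of length $i$. For $i=k+1$, no path has label $u$, so $b_u$ is empty.

Let $i\le k$. No $C$-path consumes a cover, so $b_u$ is safe by Lemmas 3(1) and 4. By the induction hypothesis, the decision of $C$ after $u$ sends every successor of $b_u$ into $G_{k-i}$. Thus $b_u\in G_{k+1-i}$. ∎

### E. Constructing a strategy for the NTS

Run Algorithm 1 for every budget in the finite set

$$\mathcal K=\{w\cdot p: p\in\{0,\dots,H\}^d\}.$$

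Call a budget *successful* if the algorithm succeeds and, in the case of Problem 2, returns $\kappa\le k+1$. Output $C_K$ for the least successful $K\in\mathcal K$. If there is none, report infeasibility.

**Theorem 1.** There is an absolute constant $c$ such that the following holds with

$$E=(c\,d^3N)^D(N+\log W).$$

For arbitrary positive real prices, the procedure above solves Problem 1 for co-safe formulas and Problem 2 for all LTL formulas. Given the product, it uses at most $2^E(|A||M|)^{\mathcal O(1)}$ operations. On a feasible instance, it returns an optimal strategy with duration and memory at most $2^E$.

*Proof.* By Proposition 1, a successful budget $K$ gives a feasible strategy of cost at most $K$.

Let $C$ be any feasible strategy. Its duration is finite, by Lemma 1(3) or by the deadline. Apply Propositions 2 and 1 to the real budget $V(C)$. They give a feasible strategy $C'$ with $V(C')\le V(C)$ whose paths all have consumption in $\{0,\dots,H\}^d$. Hence $V(C')\in\mathcal K$. By Proposition 2, applied to $C'$, the budget $V(C')$ is successful. The output therefore has cost at most $V(C')\le V(C)$, and so it is optimal.

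There are at most $(H+1)^d$ budgets, and they can be tabulated by additions. For each budget, listing the minimal covers takes $H^{\mathcal O(d)}$ operations. The remaining steps are polynomial in $H$, $|A|$ and $|M|$, since there are at most $H$ beliefs and $N,d\le H$. By (2),

$$d\log H=\mathcal O\big(d^5\lambda^D(N+\log R)\big).\tag{6}$$

Since $d^5\le32^D$ and $R=W$, all the bounds follow for a sufficiently large $c$. ∎

*Complexity.* Neither the prices nor the deadline occur in $E$. Since $\log N=\mathcal O(\log|S|+|\varphi|)$, the number $\log E$ is polynomial in the input size, even when $d$ is part of the input. The procedure is therefore doubly exponential.

**Remark 2 (Costs determined by the mode).** In the setting of [21], $2^{\mathcal O(N)}(|A||M|)^{\mathcal O(1)}$ operations suffice. This follows by combining their dynamic programming with the idea of [9].

Call a set $B\subseteq S\times Q$ *terminal* if its vertices have no outgoing edges. Let $J_i(B)=0$ for terminal sets. For the other sets, let $J_0(B)=\infty$ and

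$$J_{i+1}(B)=\min_{(a,m)}\Big(g_m+\max_{o\in\gamma_m(S)}J_i\big(\operatorname{post}_{((a,m),o)}(B)\big)\Big),$$

where $\operatorname{post}_\sigma(B)$ is the set of $\sigma$-successors of $B$. A non-terminal set has an outgoing edge under every decision. Hence, by induction and Lemma 1, $J_k(I)$ is the optimal cost with deadline $k$. The minimizing decisions are stored separately for each $i$.

A strategy of finite duration is a finite tree labeled by such sets. If a set repeats on a branch, replacing the upper subtree by the lower one increases neither cost nor duration. Thus only $i\le2^N$ is needed for either problem.

## V. Optimal LTL Control

For a general formula, a feasible strategy may have infinite duration. We instead bound the number of edges with non-zero consumption on each path, using the pumping argument of Safraless synthesis [15]. We need three known results.

- A non-deterministic Büchi automaton with $n\ge2$ states has an equivalent deterministic parity automaton with $2^{\mathcal O(n\log n)}$ states and $\mathcal O(n)$ priorities. It can be constructed in time polynomial in this state bound and the alphabet size [18].
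- The winner of a finite parity game has a memoryless winning strategy [11].
- Parity games with $n$ positions and at most $\log n$ priorities can be solved in polynomial time [5]. A memoryless winning strategy can then be found by deleting edges one at a time.

### A. Constructing a strategy for the belief product

Call a product edge *marked* if it enters $S\times F$ or has non-zero consumption. A Büchi automaton with $2N$ states recognizes the words in $\Sigma^\omega$ that label a path with infinitely many marked edges. Determinize and complement it. The result is a parity automaton $\mathcal A'$ with $\nu=2^{\mathcal O(N\log 2N)}$ states and $\mathcal O(N)$ priorities. It does not depend on the budget or on the prices.

Now take $R=WN\nu$ in (1). For a budget $K$, choose a gap $(X,Y)$ by Lemma 2 and construct the capped belief product.

Consider the following game on pairs of a belief and a state of $\mathcal A'$. The controller chooses a decision $\alpha$, the opponent chooses $o$ with $(\alpha,o)\in\Sigma$, and both components read this letter. The controller wins if all beliefs are safe and $\mathcal A'$ accepts. Sending unsafe beliefs to a losing sink makes this a parity game. If the controller wins from the initial pair, let $C_K$ be the strategy for the NTS induced by a memoryless winning strategy.

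**Proposition 3 (Correctness).** The strategy $C_K$ satisfies $\varphi$, has $V(C_K)\le K$ and has memory at most $H$. Every finite $C_K$-path $\pi$ has $\|r(\pi)\|\le H$.

*Proof.* The strategy has $\mu\le\nu X^{2dN}\le H$ memory states. No $C_K$-path has infinitely many marked edges, so $C_K$ satisfies $\varphi$ by Lemma 1(2).

Suppose that a finite $C_K$-path has more than $N\mu$ marked edges. Two of them then leave the same vertex with the same memory state. The segment from the start of the first to the start of the second can be repeated forever. This gives a $C_K$-path with infinitely many marked edges, a contradiction.

Unmarked edges consume nothing, so every finite $C_K$-path satisfies

$$\|r(\pi)\|\le WN\mu\le RX^{2dN}=Y\le H.$$

All beliefs are safe, so $r(\pi)\notin U$ by Lemma 4. Lemma 3(1) gives $w\cdot r(\pi)\le K$. ∎

**Proposition 4 (Optimality).** If some strategy $C$ satisfies $\varphi$ with $V(C)\le K$, then the controller wins the game for $K$.

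*Proof.* The controller follows $C$. All beliefs are safe by Lemmas 3(1) and 4. By Lemma 1(2), every infinite $C$-path enters $S\times F$ finitely often. It also has only finitely many edges with non-zero consumption, because each costs at least $w_d>0$. Hence $\mathcal A'$ accepts every infinite $C$-word. ∎

### B. Constructing a strategy for the NTS

**Theorem 2.** There is an absolute constant $c$ such that the following holds with

$$E'=(c\,d^3N)^D(N\log 2N+\log W).$$

For every LTL formula and arbitrary positive real prices, Problem 1 can be solved with at most $2^{E'}(|A||M|)^{\mathcal O(1)}$ operations, given the product. Every feasible instance has an optimal strategy with memory at most $2^{E'}$.

*Proof.* Define $\mathcal K$ as in Sec. IV-E, using the present value of $H$. Output $C_K$ for the least $K\in\mathcal K$ whose game the controller wins. If there is none, report infeasibility. By Proposition 3, the output is feasible and has cost at most $K$.

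Let $C$ be feasible. Propositions 4 and 3, applied to the budget $V(C)$, give a feasible strategy $C'$ with $V(C')\le V(C)$ and $V(C')\in\mathcal K$. By Proposition 4, the controller wins for the budget $V(C')$. The output is therefore optimal.

Each game has $\mathcal O(H|A||M|)$ positions and $\mathcal O(N)$ priorities. After adding $2^{\mathcal O(N)}$ unreachable positions, it can be solved in polynomial time by [5]. Since $H\ge2^N$, the total number of operations is $H^{\mathcal O(d)}(|A||M|)^{\mathcal O(1)}$. The bounds follow from (6), with $\log R=\log W+\mathcal O(N\log 2N)$. ∎

*Complexity.* The number $\log E'$ is again polynomial in the input size, so this procedure is also doubly exponential.

## VI. Lower Bound

The exponent $D$ came from the dimension count in Lemma 2. We now construct systems that use all $D$ scales allowed by that count.

Fix $d,W,n\ge1$ and put $h=(D+1)n$. Let $\ell_i=2^i$ for $0\le i\le n$. For $t=1,\dots,D$, define

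$$B_t=W\ell_{tn},\qquad \ell_i=(B_t+1)\ell_{i-1}\quad\text{for }tn<i\le(t+1)n.$$

Indices $i$ in this range have *level* $t$. We have $2^nW=B_1<\dots<B_D$ and $\ell_{(t+1)n}\ge B_t^n$. Consequently,

$$\ell_h\ge(2^nW)^{n^D}.\tag{7}$$

### A. Constructing the prices

List the $D$ pairs $(u,j)$ with $0\le u<j\le d$ in lexicographic order. If $(u,j)$ is the $t$-th pair, write $B_{u,j}=B_t$ and $j(t)=j$. Define

$$w_d=1,\qquad w_u=\sum_{j>u}B_{u,j}w_j\quad(u=d-1,\dots,0).$$

The prices are $w_1,\dots,w_d$, and the budget is $K=w_0$. The next lemma says that a payment built from the earlier scales leaves room for exactly $B_t$ units of resource $j(t)$.

**Lemma 5.** For every $t$, there are numbers $c_{t,t'}\in\{0,B_{t'}-1,B_{t'}\}$, for $1\le t'<t$, such that

$$B_t\,w_{j(t)}\le K-\sum_{t'<t}c_{t,t'}w_{j(t')}<(B_t+1)\,w_{j(t)}.$$

*Proof.* Let $(u,j)$ be the $t$-th pair, and put $\theta=\sum_{i\ge j}B_{u,i}w_i$. We have $\sum_{i>j}B_{u,i}w_i<w_j$. For $j=d$ this says $0<1$, and for $j<d$ it follows from $B_{u,i}<B_{j,i}$. Hence $B_tw_j\le\theta<(B_t+1)w_j$.

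It remains to express $K-\theta$. If $u=0$, then $K-\theta=\sum_{0<i<j}B_{0,i}w_i$. If $u\ge1$, then

$$K-\theta=\Big(\sum_{i=1}^dB_{0,i}w_i-w_u\Big)+\sum_{u<i<j}B_{u,i}w_i.$$

In both cases only pairs preceding $(u,j)$ occur, each at most once. The term $-w_u$ changes the coefficient $B_{0,u}$ to $B_{0,u}-1$. ∎

### B. Constructing the counters

The actions are $(i,x)$ for $n<i\le h$ and $0\le x\le W$, together with delimiters $\#_0,\dots,\#_h$. A *cell of height $e$* is a sequence

$$(n+1,x_{n+1})\,\dots\,(h,x_h)\,\#_e.$$

Cutting a sequence of cells after every cell of height at least $i$ gives its *$i$-blocks*. Thus $0$-blocks are cells, and an $i$-block consists of whole $(i-1)$-blocks. The length of a block is its number of cells. An $h$-block is called a *round*.

For an index $i$ of level $t$, its *frames* are the $tn$-blocks. Let $x_i(f)$ be the sum of $x_i$ over the cells of a frame $f$, and let $y_i(f)$ be the sum of $W-x_i$. Consider the following rules.

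- **(R1)** For $1\le i\le n$, every $i$-block contains at least two $(i-1)$-blocks.
- **(R2)** For $i>n$, the first frame of every $i$-block has $y_i=0$, and the last has $x_i=0$.
- **(R3)** For $i$ of level $t$, consecutive frames $f,f'$ of the same $i$-block satisfy
$$x_i(f)+\max\{y_i(f')-\eta,\,0\}\le B_t,$$
where $\eta=1$ if $f$ ends an $(i-1)$-block and $\eta=0$ otherwise.

**Lemma 6.**

1. Suppose that a round satisfies (R2) and (R3) for all indices of level $t$, and that all its $tn$-blocks have length at least $\ell_{tn}$. Then all its $(t+1)n$-blocks have length at least $\ell_{(t+1)n}$.
2. There is a round that satisfies all the rules and in which every $i$-block has length exactly $\ell_i$, for all $i$.

*Proof.* For (1), let $i$ have level $t$. Every frame has $x_i+y_i\ge W\ell_{tn}=B_t$. By (R3), consecutive frames of an $i$-block therefore satisfy

$$x_i(f')\ge B_t-y_i(f')\ge x_i(f)-\eta.$$

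By (R2), the value $x_i$ falls from at least $B_t$ to $0$ within the block. It can fall only at a boundary between $(i-1)$-blocks, and by at most one. The $i$-block thus contains at least $B_t+1$ such blocks. Applying this to the $n$ indices of level $t$ proves (1).

For (2), choose the delimiters so that every $i$-block has length $\ell_i$. For $i$ of level $t$, number the $(i-1)$-blocks in each $i$-block by $z=0,\dots,B_t$. Give every frame of block $z$ the value $x_i=B_t-z$, so that $y_i=z$. This is possible because $B_t=W\ell_{tn}$, and the choices for different $i$ are independent. Rules (R1) and (R2) hold, and (R3) holds with equality. ∎

### C. Constructing the system

The system has one mode and a constant observation, so a strategy is just a sequence of actions. It has two absorbing states, the goal and a trap, and the formula is $\mathbf F\,\mathit{goal}$. Its negation has a one-state Büchi automaton, so $N=|S|$.

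Whatever the first action is, the system moves non-deterministically into one of the monitors below. The monitors read the remaining actions. Each counts rounds and, unless it has already stopped, enters the goal at the end of round $D$. All consumption not specified below is zero.

*Format monitor.* It enters the trap if the actions do not form cells. It needs $\mathcal O(hD)$ states.

*Rule monitors.* For each $i\le n$, one monitor checks (R1). It remembers whether an $(i-1)$-block has already ended in the current $i$-block. For each $i>n$, one monitor checks (R2). It remembers whether the current frame is the first of its $i$-block and whether a non-zero $x_i$ has occurred in it. A violation, including one found at the last delimiter, leads to the trap.

*Cost monitors.* For each index $i$ of level $t$, one monitor works in two phases.

1. **Payment.** In each round $t'<t$ with $c_{t,t'}\ne0$, it consumes $W$ units of resource $j(t')$ at the end of every cell of the first $t'n$-block. If $c_{t,t'}=B_{t'}-1$, it consumes one unit less at the first cell.
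2. **Test.** In rounds $t,\dots,D$, it may non-deterministically start one test at the beginning of a frame $f$. During $f$, it consumes $x$ units of resource $j(t)$ on each action $(i,x)$. If $f$ ends an $i$-block, it then enters the goal. Otherwise it reads $\eta$ from the last delimiter of $f$. During the next frame, it consumes $W-x$ units of resource $j(t)$ on each action $(i,x)$, omitting the first such unit if $\eta=1$. At the end of that frame it enters the goal.

A test over two frames consumes exactly the left-hand side of (R3). The payment in round $t'$ is at least $c_{t,t'}$ units if the block used has length at least $\ell_{t'n}$. It is exactly $c_{t,t'}$ units if the length is $\ell_{t'n}$.

Apart from the round counter, each rule monitor and cost monitor has constantly many states. The system therefore has $\mathcal O(hD)=\mathcal O(d^4n)$ states, and each transition consumes at most $W$ units.

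**Theorem 3.** For all $d,W,n\ge1$, there is a system with $\mathcal O(d^4n)$ states, $\mathcal O(d^2nW)$ actions, one mode, a constant observation, consumption in $\{0,\dots,W\}^d$ and positive integer prices, with the following property. Problem 1 for $\mathbf F\,\mathit{goal}$ is feasible, and every optimal strategy has duration at least

$$2^{\,n^D(n+\log W)}$$

and memory at least this number divided by $|S|$.

*Proof.* After the first action, play the round of Lemma 6(2) exactly $D$ times. Every monitor reaches the goal. A cost monitor of level $t$ pays exactly $\sum_{t'<t}c_{t,t'}w_{j(t')}$ in its first phase. Its test consumes at most $B_t$ units of resource $j(t)$. By Lemma 5, the strategy has cost at most $K$.

Now let $C$ be an optimal strategy, so that $V(C)\le K$. Since no run enters the trap, the actions of $C$ after the first begin with $D$ complete rounds satisfying (R1) and (R2). We prove the following claim by induction on $t=0,\dots,D$:

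> In every round numbered at least $t$, all $(t+1)n$-blocks have length at least $\ell_{(t+1)n}$.

For $t=0$, this follows from (R1). Let $t\ge1$. For each $1\le t'<t$, the claim for $t'-1$ shows that the first $t'n$-block of round $t'$ has length at least $\ell_{t'n}$. Every cost monitor of level $t$ therefore pays at least $\sum_{t'<t}c_{t,t'}w_{j(t')}$ in its first phase.

By Lemma 5, none of its tests can consume more than $B_t$ units. Each test is performed on some run, so (R3) holds for level $t$ in all rounds numbered at least $t$. The claim for $t-1$ and Lemma 6(1) now give the claim for $t$.

Round $D$ thus has length at least $\ell_h$. The format monitor reaches the goal only at its end, so (7) gives the bound on the duration.

Finally, suppose that $C$ has memory $\mu$. No run can repeat a pair of a system state and a memory state before reaching the goal, since the repeated segment could be followed forever. Hence $\tau(C)\le\mu|S|$. ∎

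**Corollary 1.** Fix $d\ge1$. Consider feasible instances of Problem 1 with a co-safe formula, at most $N$ product vertices, consumption bound $W$ and arbitrary positive prices. For sufficiently large $N$, and uniformly in $W\ge1$, the worst-case duration and the worst-case memory required by an optimal strategy are both

$$2^{\Theta\left(N^{d(d+1)/2}(N+\log W)\right)}.$$

*Proof.* Theorem 1 gives the upper bounds. For the lower bounds, apply Theorem 3 with $n=\lfloor N/(c'd^4)\rfloor$, where $c'$ is a sufficiently large absolute constant. ∎

## VII. Conclusion and Future Work

Optimal observation mode scheduling can be solved exactly for hidden non-negative costs and all of LTL, with a doubly exponential bound that is independent of the prices. For co-safe formulas and a fixed number of resources, the bounds on duration and memory are tight up to a constant factor in the exponent. In that case, the exponent in Theorem 1 is also optimal for algorithms that output an explicit finite-state controller.

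Several questions remain open. For general LTL, our memory bounds differ by a factor of at most $\mathcal O(\log N)$ in the exponent. Theorem 3 concerns the size of strategies, so it does not exclude a faster computation of the optimal cost alone. It would also be useful to know whether Lemma 2 yields price-independent bounds for probabilistic systems with almost-sure objectives and worst-case budgets.
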